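# A Short Convergence Proof for Stochastic Dual Dynamic Programming under $N-1$ Disruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Nagarajan (2022) solve a multi-period optimal power flow problem with random disruptions by a variant of stochastic dual dynamic programming. Their main theorem states that, with probability 1, the lower bounds converge to the optimal value and every accumulation point of the first-stage solutions is optimal. We give a short, self-contained proof of this theorem and of its companion for the later stages. We assume, as they do, a feasible model with bounded variables and finite cut coefficients. We also make explicit that each iteration draws fresh sample paths, and an example shows that their two sampling assumptions cannot replace this property. The proof rests on two elementary facts. Every limit policy can be approached along iterations that sample any prescribed history, and the cut inequality survives this limit because the states lie in a box. No Lipschitz bound, regularity of the value functions, or law of large numbers is needed.

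## 1 Introduction

Stochastic dual dynamic programming (SDDP) approximates the value functions of a multi-stage stochastic program by cuts generated along sampled paths (Pereira and Pinto 1991). Yang and Nagarajan (2022) adapt it to distribution networks whose components fail at random times, so that both the number and the lengths of the stages are random. Their Theorems 5 and 6 assert its almost sure convergence. The proof is a three-part induction over nested subsequences, which relies on continuity of the value functions and on error terms involving the cut slopes.

That argument follows Chen and Powell (1999) and Linowsky and Philpott (2005). Its delicate point, noted by Philpott and Guan (2008), is that a convergent subsequence is chosen after the samples are seen, so the samples along it need not be independent. Girardeau et al. (2015) avoid this difficulty for convex programs. They establish uniform Lipschitz bounds, show that the error at a node vanishes along the iterations that sample it, and treat the other iterations by the strong law of large numbers; see also Guigues (2016). Lan (2022), Zhang and Sun (2022) and Forcier and Leclère (2023) obtain complexity bounds by counting well-approximated points. The most direct argument we know for random sampling is that of Leclère (2026). It writes the optimality gap as an expected sum of Bellman residuals, uses a Lipschitz bound to turn residuals into a gain in a bounded potential, and sums the gains.

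In this paper, we return to subsequences and choose them in a way that removes the difficulty. We first fix an accumulation point of the *whole policy*. For each history, we then approach that same point along iterations in which the history is sampled. Different histories may use different subsequences, so nothing has to be nested or estimated, and the theorem reduces to one chain of inequalities, (7) below.

The ingredients have precedents. Akian et al. (2020) also use backward induction at accumulation points of monotone approximations, with Lipschitz data, the Arzelà–Ascoli theorem and a deterministic choice of paths. Our Lemma 4 is an elementary case of Lévy's conditional Borel–Cantelli lemma, and it resembles the trial point assumption that Akian et al. (2018) use for deterministic problems. Our Lemma 3 uses the observation of Gale et al. (1968) that a convex function on a polytope is upper semicontinuous. We prove both lemmas in full.

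Our contributions are the following:

- we prove both convergence theorems of Yang and Nagarajan (2022) for freshly drawn sample paths, without using any of their lemmas;
- we dispense with the uniform Lipschitz bound used in the convex analyses above, and with the counting, potential and large-number arguments built on it. Each cut only needs finite coefficients. Unlike the complexity analyses, we obtain no rate;
- we show by example that the two sampling assumptions of Yang and Nagarajan (2022) do not suffice for an arbitrary sampler.

Section 2 states the model. Section 3 describes the algorithm and proves convergence. Section 4 gives the example.

## 2 Problem Formulation

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $n,m$ | nodes: the root $0$, or a disruption $(t,\omega)$ with $2\le t\le T$ and $\omega$ in a finite set $\Omega$ |
| $p_{nm}$ | probability that $m$ is the next disruption after $n$ |
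| $x\in X_n$ | plan made at node $n$ for the remaining periods |
| $c_n(x)$ | expected cost of plan $x$ until the next disruption or the end of the horizon |
| $\sigma\in S$ | state $(s^p,w,u)$: active generation, battery charge and battery capacity |
| $A_mx$ | state $(s^p_{\cdot t-1},w_{\cdot t-1},u)$ read from plan $x$, where $m=(t,\omega)$ |

We call $m$ a *successor* of $n$ if $p_{nm}>0$, and sums over $m$ range over successors. A successor always has a later time. Disruptions after period $T$ cost nothing and are omitted. The state space is the box
$$
S=\prod_g[0,\bar s^p_g]\times\prod_b[0,\bar I_b]\times\prod_b[0,\bar u_b],
$$
where $g$ indexes generators and $b$ indexes batteries.

A plan at the root covers periods $1,\dots,T$. A plan at $n=(t,\omega)$ covers periods $t,\dots,T$ and includes a copy $A_nx\in S$ of the incoming state. In it, the components hit by $\omega$ are out of service in periods $t,\dots,t+\tau^\omega$. The set $X_n$ is defined by the following constraints in each period $r$.

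- *Buses.* Voltages lie in closed bounded intervals. The active and reactive balance equations each contain a mismatch term $L^+-L^-$ with $0\le L^\pm\le\bar L$.
- *Lines.* A working line satisfies $P^2+Q^2\le W^2$ and a linear voltage-drop equation. A failed line satisfies only $P=Q=0$.
- *Generators.* A working generator satisfies $0\le s^p_r\le\bar s^p$, $\underline s^q\le s^q_r\le\bar s^q$ and, for $r\ge2$, $R^D\le s^p_r-s^p_{r-1}\le R^U$, where $R^D\le0\le R^U$. A failed generator satisfies only $s^p_r=s^q_r=0$.
- *Batteries.* We have $w_r=w_{r-1}-y_r\Delta t$, $0\le w_r\le\bar I$, $0\le u\le\bar u$ and $(z^p_r)^2+(z^q_r)^2\le u^2$. The pair $(y_r,z^p_r)$ lies on or below a concave piecewise linear efficiency curve through the origin.

The function $c_n$ is convex and quadratic. It collects generation costs, mismatch penalties and, at the root, battery capacity costs. For a family $\phi=(\phi_m)$ of functions on $S$, put
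$$
F_n(x;\phi)=c_n(x)+\sum_m p_{nm}\,\phi_m(A_mx).
$$
This expression is nondecreasing in $\phi$. The value functions and the optimal value are defined backward in time by
$$
f_n(\sigma)=\inf\{F_n(x;f): x\in X_n,\ A_nx=\sigma\},\qquad z^*=\inf_{x\in X_0}F_0(x;f). \tag{1}
$$
These are models (2) and (1) of Yang and Nagarajan (2022), with their Assumptions A.2–A.4 built in. The product form of the probabilities in their A.1 is not needed. Their A.5 and A.8 give our first assumption.

**H.1** The set $X_0$ is nonempty. The bound $\bar L$ is finite and covers any imbalance that the other variables can create within their bounds.

**Lemma 1.** *Under H.1, every $X_n$ is compact. For $n\ne0$ and every $\sigma\in S$, some $x\in X_n$ has $A_nx=\sigma$. Consequently, all $f_n$ are bounded on $S$.*

*Proof.* The constraints are closed. The storage equation bounds $y$, and every other variable is bounded directly or by a norm constraint.

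Given $\sigma=(\hat s,\hat w,\hat u)$, take the voltages and flows from any plan in $X_0$, and set the flows on a line to zero while it is out of service. Leave the batteries idle, with $y=z^p=z^q=0$, $w=\hat w$ and $u=\hat u$. Hold $s^p_g$ at $0$ if the disruption hits $g$, and at $\hat s_g$ otherwise. Take $s^q_g=0$ while $g$ is out of service, and $s^q_g=\underline s^q_g$ otherwise. Only the balance equations remain, and the mismatch variables can be chosen to satisfy them.

Each $c_n$ is bounded on $X_n$, so the last claim follows from (1) by backward induction. □

Beyond this lemma, the convergence proof uses only that $c_n$ and $A_m$ are continuous and that all states lie in the box $S$.

## 3 An SDDP-based Decomposition Algorithm

### 3.1 Decomposition Algorithm

For each $n\ne0$, the algorithm keeps a function $\theta_n$. It is the maximum of an initial constant lower bound on $f_n$ (zero for nonnegative costs) and the affine cuts found so far. The subproblem at node $n$ and state $\hat\sigma\in S$ is
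$$
\hat v=\min\{F_n(x;\theta):x\in X_n,\ A_nx=\hat\sigma\}. \tag{2}
$$
The master problem minimizes $F_0(x;\theta)$ over $X_0$. Both minima are attained, by H.1 and Lemma 1.

The *cut at* $(n,\hat\sigma)$ is $\ell(\sigma)=\hat v+\pi^\top(\sigma-\hat\sigma)$, where $\pi$ is an optimal multiplier of the constraint $A_nx=\hat\sigma$. This means that
$$
\ell(A_nx)\le F_n(x;\theta)\qquad\forall x\in X_n. \tag{3}
$$
Any optimal dual solution gives such a multiplier, because a closed convex program with a nonempty bounded solution set has no duality gap (Rockafellar 1970, Theorem 30.4).

A *history* $h$ is a sequence of nodes that starts at the root and moves to a successor at each step. There are finitely many histories. We write $hm$ for $h$ followed by $m$, and $0$ for the root alone.

Let $\theta^k$ denote the approximations at the start of iteration $k$. They define a *policy* $\mathbf x^k=(x^k_h)_h$ as follows. The plan $x_0^k$ is the solver's solution to the master problem, with value $\hat z^k$. Recursively, $x^k_{hm}$ is its solution to (2) at node $m$ and state
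$$
\sigma^k_{hm}=A_mx^k_h. \tag{4}
$$
For $h$ ending in $n$, the corresponding optimal value is $v^k_h=F_n(x^k_h;\theta^k)$. The policy is defined at all histories, although the algorithm computes it only along the sampled paths.

**Algorithm 1** (Yang and Nagarajan 2022). For $k=1,2,\dots$:

1. *Forward pass.* Draw $N^p$ disruption paths. Call a history *sampled* if it is an initial segment of one of them, and compute $x_h^k$ for every sampled $h$.
2. *Backward pass.* In decreasing order of time, add the cut at $(n,\sigma_h^k)$ to $\theta_n$ for every sampled $h$ ending in $n\neq 0$. Cuts at other nodes and states may also be added.

This covers both of their cut generation rules, DOnly and GenAll. We make two assumptions on the algorithm.

**H.2** Every subproblem in the backward pass returns a finite optimal multiplier.

**H.3** The policy $\mathbf x^k$ is determined by the samples of iterations $1,\dots,k-1$. Given those samples, each history is sampled in iteration $k$ with probability at least a fixed $\rho>0$.

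Assumption H.2 is their A.9. It gives no uniform bound on the slopes: at a state with $\hat u_b=\bar u_b$, the corresponding entry of $\pi$ can be increased at will without violating (3).

Assumption H.3 holds when the solver is deterministic and each iteration draws its paths afresh from the disruption distribution, with $\rho$ the smallest probability of a history. This is how we read the sampling step of their algorithm. Their Assumptions A.6 and A.7 are then not needed, and we return to them in Section 4.

### 3.2 Asymptotic Convergence Proof

Assumptions H.1–H.3 are in force throughout this subsection. The approximations increase with $k$, and we write $\theta_n^\infty=\sup_k\theta_n^k$. If a history $h$ ending in $n\ne0$ is sampled in iteration $k$, its cut is computed from approximations no smaller than $\theta^k$. The value of this cut at $\sigma_h^k$ is therefore at least $v_h^k$, so
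$$
\theta_n^\infty(\sigma^k_h)\ \ge\ F_n(x^k_h;\theta^k)\qquad\text{whenever $h$ is sampled in iteration $k$.} \tag{5}
$$
The proof consists of passing to the limit in (5). We first check that the cuts are valid.

**Lemma 2.** *For every $n\neq0$, we have $\theta_n^\infty\le f_n$ on $S$.*

*Proof.* Initially $\theta\le f$. If this holds when a cut $\ell$ is generated at $n$, then (3) gives $\ell(\sigma)\le F_n(x;f)$ for all $x\in X_n$ with $A_nx=\sigma$. Hence $\ell\le f_n$, and adding $\ell$ preserves $\theta\le f$. □

**Lemma 3.** *If $\sigma^k\to\sigma$ in $S$ along an infinite set of iterations, then $\theta_n^k(\sigma^k)$ and $\theta_n^\infty(\sigma^k)$ both tend to $\theta_n^\infty(\sigma)$ along that set.*

*Proof.* The function $\theta_n^\infty$ is a supremum of affine functions, so it is convex. By Lemmas 1 and 2 it has an upper bound $M$ on $S$.

Fix $j\in\mathbb N$ and $\lambda\in(0,1)$, and put $\xi^k=\sigma+(\sigma^k-\sigma)/\lambda$. A bound of the box that is active at $\sigma$ holds at $\xi^k$ because it holds at $\sigma^k$. The other bounds hold for large $k$ because $\xi^k\to\sigma$. Thus $\xi^k\in S$ for large $k$, and $\sigma^k=(1-\lambda)\sigma+\lambda\xi^k$ gives
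$$
\theta_n^j(\sigma^k)\le\theta_n^k(\sigma^k)\le\theta_n^\infty(\sigma^k)\le(1-\lambda)\theta_n^\infty(\sigma)+\lambda M .
$$
Let $k\to\infty$, using the continuity of $\theta^j_n$. Then let $j\to\infty$ and $\lambda\to0$. □

The next lemma is the only probabilistic step.

**Lemma 4.** *With probability 1, for every accumulation point $\bar{\mathbf x}$ of $(\mathbf x^k)$ and every history $h$, there is an infinite set of iterations that all sample $h$ and along which $\mathbf x^k\to\bar{\mathbf x}$.*

*Proof.* Fix $h$, an integer $j$, and an open ball $U$ with rational center and radius. Call an iteration $k\ge j$ a *visit* if $\mathbf x^k\in U$. Let $D_i$ be the event that there are at least $i$ visits and none of the first $i$ samples $h$.

The event "$D_i$ holds and visit $i+1$ is iteration $k$" is determined by the samples before iteration $k$. Conditioning on it and summing over $k$, H.3 gives $\Pr(D_{i+1})\le(1-\rho)\Pr(D_i)$. So, with probability 1, either there are finitely many visits or some visit samples $h$. This holds simultaneously for the countably many triples $(h,j,U)$.

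Every such ball containing an accumulation point $\bar{\mathbf x}$ is visited infinitely often. It therefore contains $\mathbf x^k$ for arbitrarily large $k$ that sample $h$. Let these balls shrink to $\bar{\mathbf x}$. □

We can now prove the two theorems, which are numbered as in Yang and Nagarajan (2022).

**Theorem 5.** *Under H.1–H.3, the following holds with probability 1. Let $n\ne0$ be any node and $K\subseteq\mathbb N$ any infinite set. For $k\in K$, let $h_k$ be a history ending in $n$, sampled or not, and suppose that $\sigma^k_{h_k}\to\sigma^0$ along $K$. Then, along some infinite $J\subseteq K$:*

1. *the plans $x^k_{h_k}$ converge to a minimizer of the problem defining $f_n(\sigma^0)$;*
2. *the subproblem values $v^k_{h_k}$ converge to $f_n(\sigma^0)$;*
3. *the approximations $\theta_n^k(\sigma^k_{h_k})$ converge to $f_n(\sigma^0)$.*

*Proof.* Work on the event of Lemma 4, and let $\bar{\mathbf x}$ be any accumulation point of $(\mathbf x^k)$. For a history $h$ ending in any node $n\ne0$, put $\bar\sigma_h=A_n\bar x_h$. By continuity, (4) gives $\bar\sigma_{hm}=A_m\bar x_h$. We claim that
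$$
\theta_n^\infty(\bar\sigma_h)=f_n(\bar\sigma_h). \tag{6}
$$
We use induction from the longest histories to the shortest. Suppose that (6) holds for all extensions $hm$, which is vacuous if there are none. Then
$$
f_n(\bar\sigma_h)\ \ge\ \theta_n^\infty(\bar\sigma_h)\ \ge\ F_n(\bar x_h;\theta^\infty)\ =\ F_n(\bar x_h;f)\ \ge\ f_n(\bar\sigma_h). \tag{7}
$$
The first inequality is Lemma 2. The second is the limit of (5), by Lemma 3, along the iterations that Lemma 4 provides for $h$. The equality is the induction hypothesis. The last inequality holds because $\bar x_h$ is feasible in (1). Hence all terms in (7) are equal, which proves (6).

Now take $n$, $K$ and $h_k$ as in the statement. There are finitely many histories, and the policies lie in a compact set. So there is an infinite $J\subseteq K$ on which $h_k$ is a fixed history $h$ and $\mathbf x^k$ converges to some $\bar{\mathbf x}$. Then $\bar\sigma_h=\sigma^0$. By Lemma 3, the three sequences tend along $J$ to $\bar x_h$, $F_n(\bar x_h;\theta^\infty)$ and $\theta_n^\infty(\bar\sigma_h)$, respectively. Equality in (7) gives all three assertions. □

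**Theorem 6.** *Under H.1–H.3, with probability 1, $\hat z^k\to z^*$ and every accumulation point of $(x_0^k)$ is an optimal first-stage plan.*

*Proof.* Work on the same event. By compactness, $(x_0^k)$ has accumulation points, and each is the root component $\bar x_0$ of an accumulation point $\bar{\mathbf x}$ of $(\mathbf x^k)$. The values $\hat z^k$ are nondecreasing, and they are at most $z^*$ by Lemma 2. Applying Lemma 3 along a subsequence converging to $\bar{\mathbf x}$, and then (6), we obtain
$$
z^*\ \ge\ \lim_k\hat z^k\ =\ F_0(\bar x_0;\theta^\infty)\ =\ F_0(\bar x_0;f)\ \ge\ z^*. \qquad\square
$$

Theorem 5 covers every state that the policy reaches with positive probability. These include all forward-pass states. They also include all trial states of DOnly and GenAll when every waiting time and scenario has positive probability.

The limits in Theorem 5 are unchanged if the values are recorded during the backward pass. The approximations then lie between $\theta^k$ and $\theta^\infty$, so the subproblem value lies between $v_h^k$ and $F_n(x_h^k;\theta^\infty)$. By Lemma 3, the two bounds in each pair have the same limit. The backward-pass plans converge along a further subsequence by compactness.

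## 4 An Example on the Sampling Assumptions

Yang and Nagarajan (2022) assume that every path is sampled infinitely often (A.6), and that every node is sampled infinitely often within any infinite set of iterations (A.7). Fresh draws satisfy A.6, and they satisfy A.7 for each fixed set. The following instance shows that these two properties alone do not imply Theorem 6, even if A.7 holds for all infinite sets at once.

Take $T=4$, $\Delta t=1$ and a single bus with active demand $1$, reactive demand $0$ and mismatch penalty $1$. There is one cost-free generator with $\bar s^p=R^U=-R^D=1$ and no reactive output. There is one cost-free battery with $\bar u=1$, $w_0=\bar I=4$ and efficiency constraint $z^p\le y$. The only scenario is failure of the generator, with $\tau=1$, and the waiting times $1,\dots,4$ are equally likely. Listed by disruption times, the possible paths are $\emptyset,(2),(3),(4),(2,4)$.

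Let $x^{\rm G}$ be the root plan that serves the demand from the generator, sets $u=1$ and keeps the battery full. Let $x^{\rm B}$ be the same plan, except that it dumps the charge in period 3 by setting $y_3=4$ and $z_3^p=0$. The true cost of $x^{\rm G}$ is $z^*=0$. The true cost of $x^{\rm B}$ is $1/4$, because a first disruption in period 4 finds the battery empty.

Run the algorithm from $\theta=0$ with $N^p=5$, as follows.

- In odd iterations, the solver returns $x^{\rm G}$ and all five paths are used.
- In even iterations, it returns $x^{\rm B}$ and the paths used are $(3)$ and four copies of $(2,4)$.
- After a disruption, it serves the demand from the battery without waste.

Under either cut generation rule, every trial state has enough charge for the remaining periods. Every subproblem thus has value $0$, and we may take $\pi=0$. All cuts vanish, so both root plans remain optimal for the master problem.

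Every path occurs infinitely often and every node occurs in every iteration, yet the suboptimal plan $x^{\rm B}$ is an accumulation point. A condition such as H.3, which prevents the samples from being coordinated with the solver's choices, is therefore required.

## 5 Conclusions

With fresh sample paths and finite cut coefficients, convergence of SDDP under $N-1$ disruptions follows by taking a limit in the cut inequality (5). Lemma 4 supplies the subsequence, Lemma 3 justifies the limit, and (7) closes the induction.

The argument applies to any recursion (1) on a finite acyclic graph with continuous data, provided that the conclusions of Lemma 1 and Assumptions H.2–H.3 hold and the states lie in a polytope. The proof of Lemma 3 only needs "bound of the box" replaced by "defining inequality". For other compact state sets, uniformly bounded slopes suffice, since they make $\theta_n^\infty$ continuous. The argument gives no rate of convergence. For rates under Lipschitz bounds, see Leclère (2026).
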